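\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\ex{\exists}
\def\fa{\forall}
\def\Prop{\mathit{Prop}}
\def\Type{\mathit{Type}}
\def\arr{\mathit{arr}}
\def\all{\mathit{all}}
\def\lst{\lambda{\ra}}
\def\lw{\lambda\omega}
\def\lww{\lambda\underline{\omega}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}~}

\begin{document}

\begin{center}{\Large{\bf Third Order Matching in the Cube Is Undecidable
Exactly in the Calculi with Dependent Types, Already for One Fixed
Pattern}}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}

\noindent {\bf Summary}: In each calculus of the cube with dependent types,
it is undecidable whether a closed term is an instance of the pattern
$(f~[x:U]z)$, in a fixed context whose only unknown is the third order
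variable $f$. In the other four calculi third order matching is decidable.
This settles the case of $\lw$, where the same pattern gives undecidability
at order four. In $\lambda 2$ and $\lww$, matching of any finite order
reduces to simply typed matching of the same order with several base types.

\begin{center}{\Large{\bf Filtrage du Troisième Ordre dans le Cube~:
une Dichotomie}}\\[20pt]
\end{center}

\noindent {\bf Résumé}~: Dans un calcul du cube, le filtrage du troisième
ordre est indécidable si et seulement si ce calcul a des types dépendants.
Un contexte fixé et un motif fixé à une seule inconnue suffisent alors.
Dans $\lambda 2$ et $\lww$, le filtrage d'ordre fini se réduit au filtrage
simplement typé du même ordre avec plusieurs types de base.

\section*{Abridged Version}

A matching problem asks whether a closed term is an instance of a pattern
modulo $\beta\eta$. Its order is the largest order of the type of an
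unknown. At order two, matching is decidable in the whole of Barendregt's
cube \cite{Second}.

Dowek \cite{Note} showed that it is undecidable at order three in the
calculi with dependent types. His reduction copies an arbitrary second order
unification problem into the context, so the context and the number of
unknowns vary with the input. The same note made a similar claim for type
constructors. Its erratum withdraws that claim and reports that Bezem and
Springintveld obtained undecidability at order four in $\lw$. It leaves two
questions open: third order matching in $\lw$, and matching in $\lww$.

Third order matching is known to be decidable in the simply typed calculus
\cite{Third}, in $\lww$ \cite{SprA} and in $\lambda 2$ \cite{SprB}. In
$\lambda 2$, matching of infinite order is undecidable \cite{Prim}. That
paper leaves the finite orders open and suggests that they are related to
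simply typed matching.

We prove the following results.
\begin{itemize}
\item With dependent types, third order matching is undecidable for a fixed
context and a fixed pattern. There is one unknown, it occurs once and it has
one argument (Theorem~\ref{dep}). The same holds in $\lw$ at order four
(Theorem~\ref{four}).
\item Without dependent types, third order matching is decidable
(Theorem~\ref{dec}). The new case is $\lw$, which is the first question of
the erratum. The orders in Theorems~\ref{dep} and~\ref{four} are thus the
least possible.
\item For finite $n$, matching of order $n$ in $\lambda 2$ and in $\lww$ is
Turing reducible to simply typed matching of order $n$ with several base
types (Theorem~\ref{red}).
\end{itemize}

The undecidability proof keeps Dowek's idea of hiding a typing constraint
under a function that the pattern erases, and it uses Goldfarb's equation
for multiplication \cite{Goldfarb}. The change is that the closed term now
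prescribes the skeleton of the solution, and the erased parts of this
skeleton replace the second order unknowns. This recalls the problem of
filling in a proof skeleton \cite{KP}.

The decidability proof adapts the accessible occurrences of \cite{Third}
and adds a step that shrinks the types. The reduction packs the polymorphic
parts of a solution into boundedly many constants with simple types.

\section{The Calculi of the Cube}

We use the notation of \cite{Note}. The sorts are $\Prop$ and $\Type$,
$[x:T]t$ is an abstraction, and $(x:T)T'$ is a product, abbreviated to
$T \ra T'$ when it is not dependent. The sign $=$ between terms denotes
$\beta\eta$-equivalence.

\begin{definition}
A calculus of the cube \cite{Barendregt} has the product rule
$\langle \Prop,\Prop\rangle$ and any subset of the rules
$\langle \Prop,\Type\rangle$ (dependent types),
$\langle \Type,\Prop\rangle$ (polymorphism) and
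$\langle \Type,\Type\rangle$ (type constructors). Four calculi have no
dependent types: the simply typed calculus $\lst$, the calculus $\lambda 2$
with polymorphism, the calculus $\lww$ with type constructors, and $\lw$
with both.
\end{definition}

We rely on the standard metatheory. On well-typed terms,
$\beta\eta$-reduction terminates and is confluent, types are unique up to
equivalence, and typing is decidable \cite{Barendregt,Geuvers}. A normal
term is an abstraction, a product, or an {\it atomic} term
$(x~t_1~\dots~t_n)$ whose {\it head} $x$ is a variable or a sort. Every
well-typed term also has a unique $\beta$-normal $\eta$-long form
\cite{DHW}, which we call its {\it long form}.

\section{Quantified Contexts and Matching}

The definitions of this section are those of \cite{Note}.

\begin{definition}
In a {\em quantified context} $\Gamma$ each variable is marked universal
($\fa$) or existential ($\ex$). We call the existential variables
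{\em unknowns}. A variable is {\em closed} if it is universal and the free
variables of its type are closed. A term is {\em closed} if its free
variables are.
\end{definition}

\begin{definition}
A {\em substitution} $\sigma$ fixes the universal variables and gives each
unknown $x:T$ a list $\gamma_x$ of existential declarations and a value
$\sigma x$. The variables of the lists $\gamma_x$ are called {\em new}. The
context $\sigma\Gamma$ is obtained by replacing each $\ex x:T$ by $\gamma_x$
and each $\fa x:T$ by $\fa x:\sigma T$. The substitution is
{\em well-typed} if $\sigma\Gamma$ is well-formed and each $\sigma x$ has
type $\sigma T$ in the prefix of $\sigma\Gamma$ that ends with $\gamma_x$.
\end{definition}

Leaving an unknown uninstantiated amounts to giving it a new variable as
value.

\begin{definition}
The {\em order} of a normal atomic type is $1$ if its head is a universal
variable and $\infty$ if its head is existential. The order of $\Prop$ is
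$2$. The order of $(y:T)T'$ is $\max\{1+o(T),o(T')\}$, where $y$ counts as
existential in the computation of $o(T')$.
\end{definition}

\begin{definition}
A {\em matching problem} $\langle\Gamma,a,b\rangle$ consists of a quantified
context and two terms of the same type in it, $b$ being closed. It is
{\em of order $n$} if the types of its unknowns have order at most $n$. A
{\em solution} is a well-typed substitution $\sigma$ such that
$\sigma a = b$.
\end{definition}

The order of a problem puts no restriction on its universal variables.

\section{Undecidability Proofs}

In this section $U$ is either a universal variable of type $\Prop$ or the
sort $\Prop$ itself. For $A,B:U \ra U$, we write $A \circ B$ for
$[x:U](A~(B~x))$ and $A^p$ for the $p$-th iterate of $A$. Given variables
$h:U \ra U$ and $g:U \ra U \ra U \ra U$, we put
$$c(t_1,t_2,t_3) = (h~(g~t_1~t_2~t_3)).$$
The next proposition is a variant of Goldfarb's construction
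\cite{Goldfarb}.

\begin{proposition}\label{iter}
Let $A,B,C,D$ have type $U \ra U$ and let $x,y,w$ be fresh variables of type
$U$. Consider the following equation in $G:U \ra U \ra U \ra U$:
$$(G~x~y~c((C~x),(D~y),w)) = c(x,y,(G~(A~x)~(B~y)~w)).$$
\begin{enumerate}
\item If it holds for some $G$ in which $x,y,w$ are not free, then
$C = A^p$ and $D = B^p$ for some $p \geq 0$.
\item If $C = A^p$ and $D = B^p$ with $p \geq 1$, then it holds for a term
$G$ of the form $[x:U][y:U][w:U](h~t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For 2, take as body of $G$ the term
$$c(x,y,c((A~x),(B~y),\dots c((A^{p-1}~x),(B^{p-1}~y),w)\dots)).$$

For 1, consider the replacements
$$\alpha = [x \la (A~x),\, y \la (B~y)], \qquad
\alpha' = [w \la c((C~x),(D~y),w)],$$
with their values in normal form. These values have type $U$, so they are
not abstractions, and $\alpha$ and $\alpha'$ map normal terms to normal
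terms. Let $t,\xi,\zeta$ be normal terms of type $U$, with $w$ not free in
$\xi$ or $\zeta$. We show by induction on $t$ that
$$\alpha' t = c(\xi,\zeta,\alpha t) \quad\mbox{implies}\quad
(C~x) = \alpha^p\xi \mbox{ and } (D~y) = \alpha^p\zeta
\mbox{ for some } p.$$
If $t = w$, take $p = 0$. Otherwise $t = (h~t')$ and $\alpha' t'$ has head
$g$. As $\alpha' w$ has head $h$, the term $t'$ is not $w$. Hence
$t = c(t_1,t_2,t_3)$. We have $\alpha' t_1 = \xi$, and $w$ is free in
$\alpha' w$ but not in $\xi$, so $t_1 = \xi$. Likewise $t_2 = \zeta$. Then
$\alpha' t_3 = \alpha t = c(\alpha\xi,\alpha\zeta,\alpha t_3)$, and the
induction hypothesis applies to $t_3$.

We conclude by taking $\xi = x$, $\zeta = y$ and for $t$ the normal form of
$(G~x~y~w)$. \qed
\end{proof}

\begin{theorem}\label{dep}
Let $\mathcal{E}$ be a recursively enumerable set of positive integers.
There are a context $\Gamma$, with a single unknown $f$ and with all types
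of order at most three, and a computable sequence of closed terms $b_n$,
such that in every calculus of the cube with dependent types
$$\langle \Gamma,~(f~[x:U]z),~b_n\rangle \mbox{ has a solution}
\quad\mbox{if and only if}\quad n \in \mathcal{E}.$$
In particular, for one fixed $\Gamma$, the closed instances of
$(f~[x:U]z)$ form a complete recursively enumerable set.
\end{theorem}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Davis},
there is a finite system of equations in $n_1,\dots,n_m$, of the forms
$n_i = 1$, $n_i+n_j = n_k$ and $n_i n_j = n_k$, that has a solution in
positive integers with $n_1 = n$ exactly when $n \in \mathcal{E}$.

With variables $h,s,J,F_1,\dots,F_m$ of type $U \ra U$, form the following
quadruples $(A_l,B_l,C_l,D_l)$, numbered $l = 1,\dots,r$:
$$\begin{array}{l@{\qquad}l}
(h,\,h,\,F_i,\,F_i) & \mbox{for each $i \leq m$,}\\
(h,\,s,\,F_1,\,J) & \mbox{once,}\\
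(h,\,h,\,F_i,\,h) & \mbox{for each equation $n_i = 1$,}\\
(F_i \circ F_j,\,h,\,F_k,\,h) & \mbox{for each equation $n_i+n_j = n_k$,}\\
(F_i,\,h,\,F_k,\,F_j) & \mbox{for each equation $n_i n_j = n_k$.}
\end{array}$$
Write $U_1$ for $U \ra U$ and $U_3$ for $U \ra U \ra U \ra U$. We define
\begin{align*}
L_l &= (G_l~x~y~c((C_l~x),(D_l~y),w)),\\
R_l &= c(x,y,(G_l~(A_l~x)~(B_l~y)~w)),\\
E_l &= (x:U)(y:U)(w:U)\,(P~L_l) \ra (P~R_l),\\
T &= (h:U_1)(J:U_1)(F_1:U_1)\dots(F_m:U_1)(G_1:U_3)\dots(G_r:U_3)\\
&\qquad\qquad E_1 \ra \dots \ra E_r \ra (Q~h),\\
\Gamma &= [\fa U:\Prop;\ \fa z:U;\ \fa s:U_1;\ \fa g:U_3;\
\fa P:U \ra \Prop;\\
&\qquad\qquad \fa Q:U_1 \ra \Prop;\ \fa K:T;\ \ex f:(h:U_1)(Q~h)].
\end{align*}
This context is well-formed in the presence of dependent types. The types of
$Q$, $K$ and $f$ have order three, and the others have smaller order. Let
\begin{gather*}
Z_1 = [x:U]z, \qquad Z_3 = [x:U][y:U][w:U]z,\\
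I = [x:U][y:U][w:U][q:(P~z)]q,\\
b_n = (K~Z_1~s^n~\underbrace{Z_1 \dots Z_1}_{m}~
\underbrace{Z_3 \dots Z_3}_{r}~\underbrace{I \dots I}_{r}).
\end{gather*}
When $h$ is replaced by $Z_1$ and $G_l$ by $Z_3$, both $L_l$ and $R_l$
reduce to $z$. So $b_n$ is a closed term of type $(Q~Z_1)$, which is also
the type of $(f~Z_1)$.

Suppose that $n \in \mathcal{E}$, and let $n_1 = n, n_2,\dots,n_m$ solve the
system. Take $J = s^n$ and $F_i = h^{n_i}$. Each quadruple then satisfies
$C_l = A_l^p$ and $D_l = B_l^p$ for some $p \geq 1$. Choose $G_l$ by
Proposition~\ref{iter}, so that $L_l = R_l$. The term
$I_l = [x:U][y:U][w:U][q:(P~L_l)]q$ then has type $E_l$, and
$$\sigma f = [h:U_1](K~h~J~F_1 \dots F_m~G_1 \dots G_r~I_1 \dots I_r)$$
is well-typed. The bodies of the $F_i$ and of the $G_l$ have head $h$.
Replacing $h$ by $Z_1$ therefore turns $F_i$ into $Z_1$, $G_l$ into $Z_3$
and $I_l$ into $I$. Thus $(\sigma f~Z_1) = b_n$.

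Now let $\sigma$ be any solution. Let $h:U_1$ be fresh and let $v$ be the
normal form of $(\sigma f~h)$. Its type is $(Q~h)$, so it is atomic and its
head is not $h$. This head survives in $v[h \la Z_1] = b_n$, and hence
$$v = (K~H~J~F_1 \dots F_m~G_1 \dots G_r~I_1 \dots I_r)$$
for some terms $H,J,F_i,G_l,I_l$ that $[h \la Z_1]$ maps to the
corresponding arguments of $b_n$. The type of this term is $(Q~H)$, so
$H = h$.

Next, $J = s^n$. Indeed, let $t$ be a normal term of type $U$ with
$t[h \la Z_1] = (s^k~x)$. It is atomic, and its head is not $h$, since that
would give $z$. So $t = x$ if $k = 0$, and otherwise $t = (s~t')$ with
$t'[h \la Z_1] = (s^{k-1}~x)$. By induction $t = (s^k~x)$. We apply this to
the normal form of $(J~x)$.

Take fresh variables $x,y,w:U$ and $q:(P~L_l)$. The normal form of
$(I_l~x~y~w~q)$ has type $(P~R_l)$, so it is atomic and its head is not $h$.
Under $[h \la Z_1]$ it becomes $q$, so it is $q$. By uniqueness of types,
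$L_l = R_l$.

Proposition~\ref{iter} now gives, for each $l$, an integer $p$ with
$C_l = A_l^p$ and $D_l = B_l^p$. The first family of quadruples yields
$F_i = h^{n_i}$ for some $n_i$, and $n_i \geq 1$ because
$F_i[h \la Z_1] = Z_1$. The quadruple containing $J$ yields $n_1 = n$. The
remaining ones yield the equations of the system. Hence
$n \in \mathcal{E}$.

For the last assertion, take $\mathcal{E}$ complete, and note that the
instances of a pattern can be enumerated. \qed
\end{proof}

The price of fixing the context is the third order of $Q$ and $K$. In
\cite{Note} the universal variables have order at most two.

\begin{theorem}\label{four}
In $\lw$ there is a fixed context with a single unknown $f$, whose type has
order four, in which the closed instances of $(f~[x:\Prop]z)$ form a
complete recursively enumerable set.
\end{theorem}

\begin{proof}
We make the change that Bezem and Springintveld made to Dowek's proof (see
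the erratum of \cite{Note}): delete the declaration of $U$ and write $\Prop$
for $U$ everywhere. The context is then well-formed in $\lw$, and
$(h:\Prop \ra \Prop)(Q~h)$ has order four. The proof of Theorem~\ref{dep}
applies unchanged. \qed
\end{proof}

\section{A Decidability Proof}

From now on there are no dependent types. The {\it kinds} are built from
$\Prop$ and $\ra$. A {\it constructor} is a term whose type is a kind, a
{\it type} is a constructor of kind $\Prop$, and an {\it object} is an
inhabitant of a type. Constructors contain no object variables. Kinds
contain no variables at all, so we ignore problems between kinds. Terms are
identified with their long forms, except when we describe a reduction.

\begin{definition}
An object has the form $[w_1:W_1]\dots[w_k:W_k](x~t_1 \dots t_n)$, where the
{\em body} $(x~t_1 \dots t_n)$ has atomic type. The occurrences of such
bodies in a term are its {\em nodes}. The {\em sons} of a node are the
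bodies of its object arguments. An {\em atom} is an atomic type whose head
is a universal variable of $\Gamma$.
\end{definition}

An instance of an atom is again an atom. We call {\it local} the variables
that are bound in $a$, in $b$, in the type of an unknown or in the value of
an unknown. A subterm is always considered together with the declarations
of the local variables above it.

\begin{definition}
Let $|t|$ be the number of symbols of $t$ when each node is written together
with its type. Given a problem $\langle\Gamma,a,b\rangle$, put $N = |b|$. A
term $t$ is {\em small} if $|t| \leq N$ and every variable in $t$, or in the
type of one of its nodes, is local or is a closed variable of $\Gamma$.
\end{definition}

The term $b$ is small. The long subterms of a small term are small, and so
are the types of its nodes. We say that a quantity is {\it bounded} if it is
at most a number computable from $\langle\Gamma,a,b\rangle$.

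\begin{proposition}\label{small}
\begin{enumerate}
\item Let $T$ be a constructor and let $\delta$ replace local variables of
kind $\Prop$ by types. If $\delta T$ is small, so is $T$.
\item Let $p$ be a node and let $\delta$ replace local object variables
$z_j$, whose types are atoms, by terms $r_j$ of the same types. If
$\delta p$ is small, so is $p$. If $z_j$ occurs in $p$, then $r_j$ is a node
of $\delta p$, and $|r_j| < |\delta p|$ unless $p = z_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases the replaced variables are leaves, and textual replacement
already gives a long form. \qed
\end{proof}

\begin{theorem}\label{dec}
Third order matching is decidable in $\lw$, and in each of the other calculi
of the cube without dependent types.
\end{theorem}

\begin{proof}
We show that a solvable problem has a solution of bounded size. Up to
renaming there are finitely many substitutions of that size, and each can be
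tested.

At order three, a constructor unknown has kind
$\Prop \ra \dots \ra \Prop$. An object unknown $f$ has a type
$(y_1:V_1)\dots(y_n:V_n)B$, where $B$ is an atom and each $V_i$ is either
$\Prop$ or a type $A_1 \ra \dots \ra A_k \ra A$ made of atoms. We call all
these atoms the {\it atoms of $f$}. Let $\vec{Y}$ list the $y_i$ of kind
$\Prop$. For a solution $\sigma$, write
$$\sigma f = [y_1:\sigma V_1]\dots[y_n:\sigma V_n]u_f.$$
A {\it dummy} is a node $(d~\vec{Y})$ of $u_f$, where $d$ is a new variable
that has no other occurrence in the values of $\sigma$. Choose a solution
$\sigma$ for which the terms $u_f$ have as few non-dummy nodes as possible.

\step{Step 1: the nodes that matter.}
A {\it call} is a node $e = (f~s_1 \dots s_n)$ of $a$ whose head is an
unknown. Let $\delta_e$ replace each $y_i$ by $\sigma s_i$, so that
$\sigma e = \delta_e u_f$. When $y_i$ is an object variable, $s_i$ abstracts
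some variables $z_1,\dots,z_k$, whose types are atoms, over a son $p_i$ of
$e$. The type of $p_i$ is an atom too, and
\begin{equation}\label{eval}
\delta_e(y_i~r_1 \dots r_k) =
(\sigma p_i)[z_1 \la \delta_e r_1,\dots,z_k \la \delta_e r_k].
\end{equation}
The {\it $e$-accessible} nodes of $u_f$ are generated by three rules.
\begin{itemize}
\item The root is $e$-accessible.
\item If an $e$-accessible node has a head other than the $y_i$, all its
sons are $e$-accessible.
\item If $(y_i~r_1 \dots r_k)$ is $e$-accessible and $z_j$ occurs in
$\sigma p_i$, then $r_j$ is $e$-accessible.
\end{itemize}
The {\it live} nodes of $a$ are generated by three further rules.
\begin{itemize}
\item The body of $a$ is live, if $a$ is an object.
\item The sons of a live node that is not a call are live.
\item The son $p_i$ of a live call $e$ is live if $y_i$ is the head of an
$e$-accessible node.
\end{itemize}

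We claim that $\sigma t$ is small for each live $t$, and that $\delta_e v$
is small for each live call $e$ and each $e$-accessible $v$. This follows by
descending from $\sigma a = b$. At a node whose head is not replaced, the
instances of the sons are proper subterms of the instance of the node. At a
call we have $\delta_e u_f = \sigma e$. At a node with head $y_i$,
equation~(\ref{eval}) and Proposition~\ref{small} show that $\sigma p_i$ and
the instances of the $e$-accessible sons are small.

The same case analysis gives, for an $e$-accessible son $v'$ of $v$:
\begin{equation}\label{decr}
|\delta_e v'| < |\delta_e v|, \quad\mbox{or else $v$ has some $y_i$ as head
and } \delta_e v' = \delta_e v.
\end{equation}

\step{Step 2: replacing a node.}
Let $v$ be a node of $u_f$. Let $v'$ be a fresh dummy or a node below $v$,
which is well-typed at the place of $v$ and has the type of $v$. Assume
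that, for every live call $e$ such that $v$ is $e$-accessible, $v'$ is an
$e$-accessible node and $\delta_e v' = \delta_e v$. We show that replacing
$v$ by $v'$ gives a solution $\sigma'$.

We prove $\sigma' t = \sigma t$ for live $t$, by induction on $t$. If $t$ is
not a call, its sons are live and its constructors are unaffected, so the
result is immediate. Let $t$ be a call $e$, and let $\delta'_e$ replace each
$y_i$ by $\sigma' s_i$. Then $\delta'_e$ agrees with $\delta_e$ on type
variables. By the induction hypothesis it also agrees with $\delta_e$ on
every $y_i$ that is the head of an $e$-accessible node.

Equation~(\ref{eval}) discards the sons that are not $e$-accessible. So, by
induction on $r$, we have $\delta'_e r = \delta_e r$ for every
$e$-accessible node $r$. The same induction gives
$\delta'_e r' = \delta_e r$, where $r'$ is $r$ with $v$ replaced by $v'$. In
the case $r = v$ it uses $\delta'_e v' = \delta_e v' = \delta_e v$. At the
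root we get $\sigma' e = \sigma e$.

\step{Step 3: the terms $u_f$ have bounded size.}
Call a node {\it accessible} if it is $e$-accessible for some live call $e$.
A topmost inaccessible node is the root or a son of a node with head $y_i$.
Its type is therefore $\sigma A$ for an atom $A$ of $f$. By Step 2 it can be
replaced by a fresh dummy with $d:(\vec{Y}:\Prop)\sigma A$. By minimality it
is a dummy already. So all non-dummy nodes are accessible.

Step 1 and Proposition~\ref{small} give two facts about an accessible node.
\begin{itemize}
\item[(a)] If its type is an atom, this type is small.
\item[(b)] If its head is not a $y_i$, this head is a closed variable or is
bound in $u_f$. Its constructor arguments and the annotations of the
abstractions above its sons are small. Apart from its sons it has at most
$N$ symbols, and it has at most $N$ sons.
\end{itemize}
In particular no dummy is accessible. So each dummy is the root or a son of
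a node with head $y_i$.

Let $m$ be the number of calls. Let $\mu(v)$ be the sum of the
$|\delta_e v|$ over the live calls $e$ for which $v$ is $e$-accessible. For
accessible $v$ we have $1 \leq \mu(v) \leq mN$. By~(\ref{decr}), $\mu$ does
not increase along a branch. If an accessible $v$ has a son $v'$ with
$\mu(v') = \mu(v)$, then the head of $v$ is a $y_i$, the two nodes are
$e$-accessible for the same live calls $e$, and $\delta_e v' = \delta_e v$
for all of these.

Suppose that $\mu$ is constant on $n+2$ consecutive accessible nodes of a
branch. Two of the first $n+1$ have the same head $y_i$, and hence the same
type. No binder lies between them, because the arguments of the $y_j$ have
atomic types. Step 2 replaces the upper one by the lower one, which
contradicts minimality. So a branch has at most $(n+1)mN+1$ nodes. With (b),
this bounds the number of symbols of $u_f$.

\step{Step 4: shrinking the constructors.}
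For a constructor unknown $F$, write $\sigma F = [\vec{X}:\Prop]T_F$. Put
$\sigma' F = \sigma F$ if $T_F$ is small. Otherwise let $\sigma' F$ be a
fresh new variable $F'$ of the same kind. Let $\tau$ replace each $F'$ by
$\sigma F$. Then, for every term $t$,
\begin{equation}\label{gen}
\mbox{if $\tau t$ is small, no $F'$ occurs in $t$, and so $t = \tau t$.}
\end{equation}
Indeed, an outermost subterm $(F'~\vec{T})$ of $t$ would give the subterm
$T_F[\vec{X} \la \tau\vec{T}]$ of $\tau t$, and $T_F$ would be small by
Proposition~\ref{small}. For an atom $A$ of $f$ we have
$\tau\sigma' A = \sigma A$. Hence $\sigma' A = \sigma A$ whenever
$\sigma A$ is small.

For an object unknown put
$$\sigma' f = [y_1:\sigma' V_1]\dots[y_n:\sigma' V_n]u_f.$$
The position of each dummy $(d~\vec{Y})$ prescribes an atom $A$ of $f$, and
we now declare $d:(\vec{Y}:\Prop)\sigma' A$ in $\gamma_f$. By (b), no other
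new variable occurs in $u_f$.

We check by induction that each non-dummy node keeps its type. For a node
with head $y_i$, the atoms of its result and of its non-dummy arguments have
the same instances under $\sigma$ and $\sigma'$, by (a). Its dummy arguments
have been given the required types. Any other non-dummy node has no dummy
son, and by (b) the type of its head and its constructors are unchanged.
Finally the root is a dummy of type $\sigma' B$, or it has the small type
$\sigma B = \sigma' B$. So $\sigma'$ is well-typed.

We have $\tau\sigma' a = \sigma a = b$, so $\sigma' a = b$ by~(\ref{gen}).
The terms $\sigma' F$ and $u_f$ have bounded size, and hence so does
$\sigma'$. \qed
\end{proof}

\begin{corollary}
Third order matching is undecidable in a calculus of the cube if and only if
this calculus has dependent types.
\end{corollary}

\section{A Reduction to Simple Types}

A context of $\lst$ may declare any number of base types.

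\begin{theorem}\label{red}
Let $\mathcal{L}$ be $\lambda 2$ or $\lww$, and let $n$ be finite. Matching
of order $n$ in $\mathcal{L}$ is decidable with an oracle for matching of
order $n$ in $\lst$, uniformly in $n$.
\end{theorem}

\begin{proof}
We code each constructor $T$ by a simply typed term $T^\circ$. The kind
$\Prop$ becomes a base type $\iota$. Arrows are written with a constant
$\arr:\iota \ra \iota \ra \iota$, and the quantifier of $\lambda 2$ with a
constant $\all:(\iota \ra \iota) \ra \iota$. If $a$ and $b$ are
constructors, the object unknowns play no part and $a^\circ = b^\circ$ is an
equivalent simply typed problem.

So let $a$ and $b$ be objects of a type $T$. We append
$\fa O:\Prop;\ \fa k:T \ra O$ to $\Gamma$ and apply $k$ to both terms.
Their type is then the atom $O$.

The type of an object unknown has finite order, so it is generated by
$$V ::= A ~|~ V \ra V ~|~ \Prop \ra V \qquad (A \mbox{ an atom}).$$
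The last form arises only in $\lambda 2$. There a quantified variable cannot
occur in $V$, since it would make the order infinite. Let $\mathcal{A}$
consist of $O$ and the atoms at the leaves of these types.

Suppose that the problem is solvable. In this proof a {\it dummy} is a node
that consists of a new variable alone. Choose a solution $\sigma$ whose
values have as few non-dummy nodes as possible. We build from it a solvable
simply typed problem of bounded size, whose solutions translate back to
$\mathcal{L}$.

\step{Step 1: base types.}
Call $A \in \mathcal{A}$ {\it relevant} if $\sigma A$ is the type of a node
of $b$. In that case $\sigma A$ is small. We show that if a non-dummy node
$v$ of some $\sigma f$ has type $\sigma A$, then $A$ is relevant.

Replace $v$ by $(e~v)$, where $e:\sigma A \ra \sigma A$ is a fresh new
variable. Let $b'$ be the long form of the resulting instance of $a$.
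Substituting the identity for $e$ in $b'$ gives $b$. As $\sigma A$ is
atomic, this merely deletes the occurrences of $e$. So if $A$ is not
relevant, $e$ does not occur in $b'$. We may then substitute
$[x:\sigma A]d$ for $e$, with $d$ new. This gives a solution in which $v$
has become a dummy, contrary to minimality.

Introduce a base type $\iota_A$ for each $A \in \mathcal{A}$. Identify
$\iota_A$ with $\iota_{A'}$ when $A$ and $A'$ are relevant and
$\sigma A = \sigma A'$. A type $V$ as above is coded by the simple type
$V^\circ$, with $\iota_A$ for $A$ and $\iota$ for $\Prop$.

\step{Step 2: blocks and macros.}
We consider the term $a$ and the values $\sigma f$ of the object unknowns.
The {\it active} variables are the object unknowns, the variables bound by
the initial abstractions of a term $\sigma f$, and those bound by the
initial abstractions of an argument of an active variable. A node is
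{\it active} if its head is. The head of an active node prescribes an atom
of $\mathcal{A}$ for it. Likewise the position of a root, or of a son of an
active node, prescribes an atom.

A {\it block} is a maximal connected set of non-active nodes, other than a
single dummy. We regard a block $B$ as a term with holes. It includes the
constructor arguments of its nodes and the abstractions above their sons.
Its holes are filled by active nodes $v_1,\dots,v_k$. Let $A$ be the atom of
its root and $A_i$ that of $v_i$. We use three lists:
\begin{itemize}
\item $\vec{X}_B$ lists the active type variables that occur in $B$ and in
no block above $B$;
\item $\vec{Z}_i$ lists the type variables bound in $B$ above the hole $i$;
\item $D_{i1},\dots,D_{iq_i}$ lists the topmost blocks of $v_i$, called the
{\it children} of $B$.
\end{itemize}
In $\lww$ the first two lists are empty. From the leaves upwards, define the
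simple types
\begin{align*}
\kappa_i &= \iota \ra \dots \ra \iota \ra
\tau_{D_{i1}} \ra \dots \ra \tau_{D_{iq_i}} \ra \iota_{A_i},\\
\tau_B &= \iota \ra \dots \ra \iota \ra
\kappa_1 \ra \dots \ra \kappa_k \ra \iota_A,
\end{align*}
with one $\iota$ for each variable of $\vec{Z}_i$ and of $\vec{X}_B$
respectively. Take a variable $m_B:\tau_B$ for each block. Omitting
annotations, we define the simply typed code of a subterm that starts with
$B$, and the {\it macro} $M_B$ of $B$:
\begin{align*}
B[v_1,\dots,v_k]^\circ &= (m_B~\vec{X}_B~t_1 \dots t_k), &
t_i &= [\vec{Z}_i][m_{D_{i1}}]\dots[m_{D_{iq_i}}]v_i^\circ,\\
M_B &= [\vec{X}_B][j_1]\dots[j_k]B[t'_1,\dots,t'_k], &
t'_i &= (j_i~\vec{Z}_i~M_{D_{i1}} \dots M_{D_{iq_i}}).
\end{align*}
Filling a hole captures variables. Outside blocks, the coding keeps active
heads and abstractions, and codes their types and arguments. A dummy outside
blocks is coded by a fresh variable of the base type prescribed by its
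position.

The codes are simply typed. The only point to check is an active node that
receives an atom $A$ from its position and an atom $A'$ from its head. In
$a$ these atoms are equal. In $\sigma f$ we have $\sigma A = \sigma A'$, and
both are relevant by Step 1. In either case $\iota_A = \iota_{A'}$.

The macro $M_B$ is a term of $\mathcal{L}$. Its type is $\tau_B$ with
$\iota$ read as $\Prop$, and with $\iota_A$ read as $A$ for a block of $a$
and as $\sigma A$ for a block of $\sigma f$. To see that it is well-typed,
note that the holes keep their types. A local variable free in $B$ is either
bound in a block above $B$ or is an active type variable. The type of a
variable of the first sort is written in that block. So these variables, and
those on which their types depend, are bound in $M_B$ or in the macros that
enclose it. In particular the macro of a {\it top} block, one with no block
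above it, has no free local variable.

Define a decoding $\theta$ as follows. It reads $\iota$ as $\Prop$ and
$\iota_A$ as $\sigma A$. It sends $\arr$ to $[X][Y](X \ra Y)$, $\all$ to
$[H](X:\Prop)(H~X)$, and the code of a dummy to that dummy. For a top block
it sends $m_B$ to $M_B$, or to $\sigma M_B$ if $B$ is the top block of $a$.

The simply typed terms that we decode, and their reducts, contain no
function from objects to $\iota$. So $\theta$ maps them to well-typed terms
of $\lw$ and preserves equivalence. In a long term $\arr$ and $\all$ are
fully applied, and unfolding them gives a term of $\mathcal{L}$.

Put $\rho x = (\sigma x)^\circ$ for each unknown $x$. The term
$(M_B~\vec{X}_B~t_1 \dots t_k)$ reduces to $B$ with the hole $i$ filled by
$v_i^\circ$, in which each $m_{D_{ij}}$ is replaced by $M_{D_{ij}}$. By
induction,
\begin{equation}\label{back}
\theta(\rho x) = \sigma x \qquad\mbox{and}\qquad
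\theta(\rho a^\circ) = \sigma a = b.
\end{equation}

\step{Step 3: the blocks are few and small.}
Let $b_0$ be the long form of $\rho a^\circ$. By descending from its root,
we see that each of its subterms of a type $\iota_A$ is the code of a dummy
or has the form
$$(m~\vec{T}~([\vec{Z}_1][\vec{m}_1]r_1) \dots
([\vec{Z}_k][\vec{m}_k]r_k)).$$
Here $m$ is the variable of a top block, or it belongs to a list $\vec{m}_i$
of such a subterm higher up. In the second case its place in that list
designates a child block. Each subterm of this form is thus labelled by a
block. Call a block {\it used} if it is a label.

Reduce $\theta b_0$ from the root. When a subterm labelled $B$ is reached,
its head has been replaced by the macro of $B$, in which the variables of the
blocks above have been renamed and their active type variables instantiated.
Contracting the redexes produces a copy of $B$ in which $\vec{X}_B$ is
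replaced by the types $\theta\vec{T}$. The hole $i$ contains $r_i$, with the
macros of the children in place of $\vec{m}_i$.

So $\theta b_0$ reduces to a term $R$ made of one copy of a block for each
labelled subterm, and one dummy for each code of a dummy. In the copies of
the blocks of $a$, each constructor $T$ appears as an instance of
$\sigma T$. The term $R$ is $\beta$-normal and equivalent to $b$. Hence $b$
is obtained from it by $\eta$-expansions, which only add symbols. We draw
three consequences.
\begin{itemize}
\item[(a)] The term $b_0$ contains no code of a dummy and has at most $N$
labelled subterms. All the types $\theta\vec{T}$ are small, because each
variable of $\vec{X}_B$ occurs in $B$.
\item[(b)] A used block of $\sigma f$ has at most $N$ symbols, and its
non-local variables are closed variables of $\Gamma$.
\item[(c)] If $T$ is a constructor argument or a type annotation in a used
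block of $a$, then $\sigma T$ is small.
\end{itemize}

Moreover, every block $B$ of $\sigma f$ is used. Otherwise replace $M_B$ by
$[\vec{X}_B][j_1]\dots[j_k]d$, with $d$ new. The reduction above never
applies this macro, so it still ends in $R$. Decoding $\rho$ with the
modified macros then gives a solution. It is $\sigma$ with the subterm
starting at $B$ replaced by a dummy, contrary to minimality.

The values of $\sigma$ therefore have at most $N$ blocks, each with at most
$N$ symbols. The atoms of their roots and holes are relevant by Step 1. It
follows that all the types $\tau_B$, all the macros $M_B$ and the term $b_0$
have bounded size.

\step{Step 4: the simply typed problem.}
We define a problem $S$ of $\lst$. Its context starts with universal
declarations of the base types, of $\arr$, and of $\all$ if $\mathcal{L}$ is
$\lambda 2$. It then follows $\Gamma$:
\begin{itemize}
\item constructor variables are coded and keep their quantifiers;
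\item universal object variables are omitted;
\item an object unknown $f:V$ gives $\fa m_B:\tau_B$ for each top block $B$
of $\sigma f$, followed by $\ex f:V^\circ$.
\end{itemize}
It ends with $\fa m_B:\tau_B$ for the top block of $a$. The equations of $S$
are
\begin{equation}\label{system}
a^\circ = b_0 \qquad\mbox{and}\qquad T^\circ = (\sigma T)^\circ,
\end{equation}
where $T$ ranges over the relevant atoms and the constructors of (c). Free
local type variables of $T$ are abstracted on both sides. The equations are
made into one by a last universal variable that takes their sides as
arguments.

By Step 3 the right-hand sides are closed and $S$ has bounded size. The
coding does not increase the orders of the unknowns, so $S$ has order $n$.
It has the solution $\rho$.

\step{Step 5: translating back.}
Call a solution of $S$ {\it clean} if each of its new variables has one of
the declared base types and occurs in the value of exactly one unknown. Any
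solution can be made clean effectively. First replace new type variables by
$\iota$. Then give each unknown its own copies of the new variables. This is
still a solution, because no new variable occurs on the right. Finally
replace each new variable by a constant function that returns a new variable
of base type, normalize, and drop the unused declarations.

Let $\rho'$ be a clean solution in long form. The value of a constructor
unknown $F$ can only involve variables whose types end in $\iota$. So it
codes a constructor of $\mathcal{L}$, which we take as $\sigma' F$.
By~(\ref{system}), $\sigma' T = \sigma T$ for the relevant atoms and for the
constructors of (c).

Define $\theta'$ like $\theta$, with $\sigma'$ in place of $\sigma$ and with
the same macros. Reading $\iota_A$ as $\sigma' A$ respects the
identifications of Step 1. The macros of the top blocks of $\sigma f$ keep
their types, since their atoms are relevant. By (b) they mention only closed
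variables, and these are declared before $f$.

Put $\sigma' f = \theta'(\rho' f)$. As $\rho' f$ is long, the base type of
each of its new variables occurs in the type of $f$ or of an earlier
variable of $S$. Its decoding is therefore well-formed at the place of $f$,
where we declare that variable. So $\sigma'$ is a well-typed substitution of
$\mathcal{L}$. As in~(\ref{back}),
$$\sigma' a = \theta'(\rho' a^\circ) = \theta' b_0.$$
The used blocks of $a$ have the same instances under $\sigma$ and $\sigma'$.
So $\theta' b_0$ also reduces to $R$, and $\sigma'$ is a solution.

\step{Step 6: the algorithm.}
Compute the bound on the size of $S$. Up to renaming there are finitely many
simply typed problems of order $n$ within this bound that have the shape of
$S$. Ask the oracle which of them are solvable, and find a clean solution of
each of these by enumeration. This bounds the size of some $\rho'$. As the
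macros have bounded size, it bounds the size of $\sigma'$. It remains to
test all the substitutions of $\mathcal{L}$ up to that size. \qed
\end{proof}

\section*{Conclusion}

The least order at which matching is undecidable is three in $\lambda P$,
$\lambda P2$, $\lambda P\underline{\omega}$ and $\lambda P\omega$, and four
in $\lw$. In these five calculi it is reached by one fixed pattern with a
single occurrence of a single unknown.

At finite orders, $\lambda 2$ and $\lww$ reduce to $\lst$. Stirling
\cite{Stirling} gives a decidability proof for simply typed matching over
one base type, and states without details that it extends to several.
Granting this extension, and removing quantified contexts by raising
\cite{Miller}, Theorem~\ref{red} makes matching decidable at every finite
order in $\lambda 2$ and $\lww$. We have not checked the extension, and none
of our theorems depends on it.

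The second question of the erratum is thus answered only in part. In
particular, our method does not cover problems of infinite order in $\lww$.

\end{document}
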